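\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf Null Controllability of Some Degenerate Wave Equations by Nonnegative Boundary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the equation $w_{tt}-(x^\alpha w_x)_x=0$ on $(0,L)$, with $0\le\alpha<2$, can be brought to rest by a \emph{nonnegative} $L^2$ Dirichlet control at $x=L$. For the uniform string, $\alpha=0$, some states cannot be controlled in this way in any time. We prove that for $\alpha>0$ the whole state space is controllable, unless $\alpha$ belongs to the sequence $\frac43,\frac{12}7,\frac{20}{11},\dots$. The sharp time is an explicit integer multiple of the unconstrained time $T_\alpha$, and we decide whether controllability holds at that time. For $0<\alpha\le1$ the necessary and sufficient condition is $T\ge(1+\lfloor 2/\alpha\rfloor)T_\alpha$. For every $T>T_\alpha$ we also determine exactly which Sobolev spaces of initial values are controllable.
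\end{abstract}

\section{Introduction and main results}

Fix $L>0$, $T>0$ and $0\le\alpha<2$. We study the boundary control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w_{tt}-(x^\alpha w_x)_x=0 & (x,t)\in(0,L)\times(0,T),\\[1mm]
w(0,t)=0\ \ (\alpha<1),\quad (x^\alpha w_x)(0,t)=0\ \ (\alpha\ge1) & t\in(0,T),\\[1mm]
w(L,t)=\theta(t) & t\in(0,T),\\[1mm]
w(x,0)=w_0(x),\ w_t(x,0)=w_1(x) & x\in(0,L),
\end{array}\right.
\end{equation}
in which the control $\theta\in L^2(0,T)$ and the initial value are real.

Let $H^1_\alpha(0,L)$ consist of the functions $u\in L^2(0,L)$ that are locally absolutely continuous on $(0,L]$ and satisfy $x^{\alpha/2}u_x\in L^2(0,L)$ and $u(L)=0$, together with $u(0)=0$ when $\alpha<1$. Its dual is denoted by $H^*_\alpha(0,L)$. Let $\{\Phi_n\}_{n\ge1}$ be the orthonormal basis of $L^2(0,L)$ formed by the eigenfunctions of $-\partial_x(x^\alpha\partial_x)$ under the homogeneous boundary conditions, and let $\omega_n^2$ be the eigenvalues. For $s\ge0$, put
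$$
\HH^s=\Big\{(w_0,w_1)\ \Big|\ \sum_{n\ge1}\omega_n^{2s}\big(|\langle w_0,\Phi_n\rangle|^2+\omega_n^{-2}|\langle w_1,\Phi_n\rangle|^2\big)<\infty\Big\}.
$$
Thus $\HH^0=L^2(0,L)\times H^*_\alpha(0,L)$ is the state space, and $\HH^1=H^1_\alpha(0,L)\times L^2(0,L)$. A characteristic needs the time
$$
T_\alpha=\frac4{2-\alpha}L^{\frac{2-\alpha}2}
$$
to go from $x=L$ to $x=0$ and back. Zhang and Gao \cite{ZG} proved that \eqref{sys} is well posed in $\HH^0$ in the sense of transposition, and that it is null controllable for $T>T_\alpha$ but not for $T<T_\alpha$. (The case $\alpha=0$ is classical.) They stressed that every element of the state space can be controlled. Our question is whether this remains true, and in what time, if the end $x=L$ can be moved to only one side of its rest position.

\begin{definition}
A null control for $(w_0,w_1)$ in time $T$ is a function $\theta\in L^2(0,T)$ for which $w(T)=w_t(T)=0$. The space $\HH^s$ is nonnegatively controllable in time $T$ if each of its elements has a null control with $\theta\ge0$ a.e.
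\end{definition}

The answer is expressed by three numbers $\nu$, $\beta$ and $\delta$:
\begin{equation}\label{par}
\nu=\frac{|1-\alpha|}{2-\alpha},\qquad
\beta\in[0,2)\ \text{ with }\ \beta\equiv\nu-\tfrac12\ \ (\mathrm{mod}\ 2),\qquad
\delta=\min\{\beta,2-\beta\}.
\end{equation}
One has $\delta=0$ exactly when $\alpha=0$ or $\alpha=\frac{8j+4}{4j+3}$ for some integer $j\ge0$.

\begin{theorem}\label{T1}
Let $0\le\alpha<2$.

\noindent$(1)$ If $\delta=0$, there is no time in which $\HH^0$ is nonnegatively controllable.

\noindent$(2)$ If $\delta>0$, set $N_\alpha=2+\lfloor\frac1{2\delta}\rfloor$. Then $\HH^0$ is nonnegatively controllable in time $T$ if and only if
$$
T>N_\alpha T_\alpha\quad\big(\text{when }\beta\le\tfrac34\big),\qquad\qquad
T\ge N_\alpha T_\alpha\quad\big(\text{when }\beta>\tfrac34\big).
$$
For $0<\alpha\le1$ this condition reads $T\ge(1+\lfloor2/\alpha\rfloor)T_\alpha$.

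\noindent$(3)$ Whenever $\HH^0$ is not nonnegatively controllable in time $T$, some element of $\HH^0$ has no null control in time $T$ that is essentially bounded from below.
\end{theorem}

Here are some instances.
$$
\begin{array}{c|ccccccc}
\alpha&0&1/2&1&4/3&3/2&8/5&12/7\\ \hline
T/T_\alpha&\text{never}&\ge5&\ge3&\text{never}&>3&\ge2&\text{never}
\end{array}
$$

Theorem \ref{T1} comes from a more general result, which says that each additional round trip replaces exactly $\delta$ derivatives of the initial value. We count round trips by
\begin{equation}\label{kT}
k(T)=\begin{cases}
\max\{k\in\mathbb Z\mid kT_\alpha<T\}&\text{if }\beta\le\frac34,\\
\max\{k\in\mathbb Z\mid kT_\alpha\le T\}&\text{if }\beta>\frac34.
\end{cases}
\end{equation}

\begin{theorem}\label{T2}
Let $0\le\alpha<2$, $s\ge0$ and $T>T_\alpha$. Then $\HH^s$ is nonnegatively controllable in time $T$ if and only if
\begin{equation}\label{cond}
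s+\big(k(T)-1\big)\delta>\tfrac12 .
\end{equation}
If \eqref{cond} fails and $s<\frac12$, some element of $\HH^s$ has no null control in time $T$ that is essentially bounded from below.
\end{theorem}

In dual form, Theorem \ref{T1} tells when the positive part of the boundary trace already observes the whole energy. We write $f^\pm=\max\{\pm f,0\}$.

\begin{corollary}\label{C1}
Let $0\le\alpha<2$, and let $v$ denote the solution of \eqref{sys} with zero control and real initial value $(v_0,v_1)$. An estimate
\begin{equation}\label{obs}
\|v_0\|^2_{H^1_\alpha(0,L)}+\|v_1\|^2_{L^2(0,L)}\le C\int_0^T\big[v_x(L,t)^+\big]^2dt,\qquad\forall\,(v_0,v_1)\in\HH^1,
\end{equation}
holds if and only if $\delta>0$ and $T$ satisfies the condition in Theorem $\ref{T1}\,(2)$. In that case the nonnegative null controls can be chosen with $\|\theta\|_{L^2(0,T)}\le C\|(w_0,w_1)\|_{\HH^0}$.
\end{corollary}

\begin{remark}
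The unconstrained time $T_\alpha$ is continuous at $\alpha=0$, as noted in \cite[Remark 1.1]{ZG}. The constrained time satisfies $N_\alpha T_\alpha\sim4L/\alpha$ as $\alpha\to0$. Under the sign constraint, it is the degeneracy that makes the string controllable.
\end{remark}

\begin{remark}
The free evolution $e^{t\mathcal A}$ is a group on $\HH^s$, and $\theta$ steers $U$ to $V$ exactly when it steers $U-e^{-T\mathcal A}V$ to zero. Hence the same conditions characterize exact controllability in $\HH^s$ by nonnegative controls.
\end{remark}

Without constraints, degenerate wave equations have been studied from many sides. Gueye \cite{Gu} treated a control at the degenerate end. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} allowed general coefficients, and singular potentials and drifts were added in \cite{AMS} and \cite{BFM}. In a bilinear problem, Cannarsa, Martinez and Urbani \cite{CMU} found that the asymptotic shift of the Bessel zeros affects the reachable set at the single time $T=T_\alpha$. In our problem such a shift determines the controllability time itself.

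Nonnegative controls go back to \cite{SY} and \cite{Br} in finite dimensions; see \cite{LTZ} for the heat equation. The closest earlier work is that of Pighin and Zuazua \cite{PZ} on nondegenerate wave equations. In a sufficiently large time, they connect by nonnegative controls two steady states generated by positive controls, or two states on sufficiently regular trajectories. In one space dimension the latter result asks for one derivative more than the state space provides. They also show that, between constant steady states of the uniform string, the constraint does not increase the minimal time. Theorems \ref{T1} and \ref{T2} reach the state space itself, and they are sharp both in the time and in the regularity. We know of no earlier result on \eqref{sys} with $\alpha>0$ under a sign constraint.

Two ingredients of our proof have a history. Positive functions orthogonal to a family of exponentials were used by Haraux and Komornik \cite{HK} to prove oscillation theorems. We obtain such a function from Poisson's integral for Bessel functions, which Petit and Rouchon \cite{PR} used to control the hanging chain. Analytic majorants with values in a sector are a standard device in the theory of Hardy spaces; see \cite{Ki}.

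Condition \eqref{cond} has the following heuristic explanation. After one round trip a high-frequency wave returns to $x=L$ with its phase shifted by $\pi\beta$. Hence the $k$ nonnegative numbers $\theta(t),\theta(t+T_\alpha),\dots,\theta(t+(k-1)T_\alpha)$ act like a single complex number in a sector of opening $\pi(k-1)\delta$. Adding the boundary value of an analytic function to this complex control does not change its effect, and we use this freedom to push it into the sector. An analytic function with values in the sector can be as singular as $|t|^{-(k-1)\delta}$. It has to dominate the singularities coming from $\HH^s$, which can be almost as strong as $|t|^{s-1/2}$.

Section 2 reduces the problem to a moment problem and develops the tools for solving it with a sign. Section 3 contains the proofs of the results above.

\section{Moment problems for degenerate wave equations}

Let $j_{\nu,n}$ be the positive zeros of the Bessel function $J_\nu$, and put $\rho=\frac{2-\alpha}2$. By \cite[Section 3]{ZG},
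$$
\omega_n=\frac{2j_{\nu,n}}{T_\alpha},\qquad
\Phi_n(x)=\frac{\sqrt{2\rho}}{L^\rho J_\nu'(j_{\nu,n})}\,x^{\frac{1-\alpha}2}J_\nu\Big(j_{\nu,n}\frac{x^\rho}{L^\rho}\Big).
$$
With this choice of signs, $L^\alpha\Phi_n'(L)=\kappa\omega_n$, where $\kappa=\sqrt{2-\alpha}\,L^{(\alpha-1)/2}$. We rescale time so that a round trip lasts $2\pi$, and set
$$
S=\frac{2\pi T}{T_\alpha},\qquad \eta_n=\frac{j_{\nu,n}}\pi,\qquad \mu_n=n+\frac\nu2-\frac14,\qquad \zeta=e^{i\pi\beta}.
$$
McMahon's expansion \cite[\S15.53]{Wa} and \eqref{par} give
\begin{equation}\label{mc}
|\eta_n-\mu_n|\le C_0/n,\qquad e^{2\pi i\mu_n}=\zeta\qquad(n\ge1).
\end{equation}
Functions on an interval are extended by zero. For a compactly supported $f\in L^2(\mathbb R;\mathbb C)$, define the sequences
$$
\M f=\Big(\int f(t)e^{i\eta_nt}dt\Big)_{n\ge1},\qquad
\M_0f=\Big(\int f(t)e^{i\mu_nt}dt\Big)_{n\ge1}.
$$
Let $\ell^2_s$ be the space of complex sequences with $\sum n^{2s}|m_n|^2<\infty$. Note that $\ell^2_s\subset\ell^1$ for $s>\frac12$.

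\begin{proposition}\label{P1}
There is a real-linear isomorphism $(w_0,w_1)\mapsto m$ from $\HH^s$ onto $\ell^2_s$ with the following property. After the rescaling of time, the null controls for $(w_0,w_1)$ in time $T$ are exactly the real solutions $\theta\in L^2(0,S)$ of $\M\theta=m$.
\end{proposition}

\begin{proof}
In the definition of solutions by transposition \cite[Definition 1.1]{ZG}, take test functions of the form $\psi(t)\Phi_n(x)$. This shows that $y_n(t)=\langle w(t),\Phi_n\rangle$ solves
$$
y_n''+\omega_n^2y_n=-L^\alpha\Phi_n'(L)\theta=-\kappa\omega_n\theta .
$$
So $z_n=y_n+iy_n'/\omega_n$ satisfies $z_n'=-i\omega_nz_n-i\kappa\theta$, and $z_n(T)=0$ if and only if $i\kappa\int_0^T\theta(t)e^{i\omega_nt}dt=z_n(0)$. We take $m_n=2\pi z_n(0)/(i\kappa T_\alpha)$ and recall that $\omega_n$ is comparable to $n$.
\end{proof}

The next two lemmas allow us to replace $\M$ by $\M_0$.

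\begin{lemma}\label{L1}
If $f\in L^2(0,S)$, then $\M f-\M_0f\in\ell^2_1\subset\ell^1$.
\end{lemma}

\begin{proof}
The functions $e^{i\mu_nt}$ are orthogonal on each interval of length $2\pi$. Hence $\M_0$ is bounded from $L^2(0,S)$ to $\ell^2$. Expanding $e^{i(\eta_n-\mu_n)t}$, we have
$$
(\M f-\M_0f)_n=\sum_{l\ge1}\frac{i^l(\eta_n-\mu_n)^l}{l!}\big(\M_0(t^lf)\big)_n .
$$
By \eqref{mc}, the $\ell^2_1$ norm of this sequence is at most $C\sum_{l\ge1}\frac{(C_0S)^l}{l!}\|f\|_{L^2}$.
\end{proof}

\begin{lemma}\label{L2}
Let $S>2\pi$ and $m\in\ell^1$. Then $\M\theta=m$ for some continuous function $\theta\ge0$ on $[0,S]$.
\end{lemma}

\begin{proof}
Put $P_0(t)=(t(2\pi-t))^{\nu-1/2}$ on $(0,2\pi)$. This function is integrable, and Poisson's formula \cite[\S3.3]{Wa} reads
$$
\int_0^{2\pi}P_0(t)e^{i\eta t}dt=c_\nu e^{i\pi\eta}\eta^{-\nu}J_\nu(\pi\eta),\qquad\eta>0 .
$$
Therefore $P=P_0*\mathbf 1_{(0,S-2\pi)}$ satisfies $\M P=0$. It is continuous, supported in $[0,S]$, and strictly positive on $(0,S)$.

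Choose $\epsilon>0$ with $S-3\epsilon>2\pi$. By \eqref{mc}, the set $\{\pm\eta_n\}$ is uniformly separated and has upper uniform density $1$. By the Ingham--Beurling theorem \cite[Theorem 9.2]{KL}, the exponentials of such a set form a Riesz sequence in $L^2$ of any bounded interval longer than $2\pi$. Thus there is a bounded sequence $\{g_n\}$ in $L^2(\epsilon,S-2\epsilon)$ such that, for all $n,l\ge1$,
$$
\int g_ne^{i\eta_nt}dt=1,\qquad \int g_ne^{i\eta_lt}dt=0\ \ (l\ne n),\qquad\int g_ne^{-i\eta_lt}dt=0 .
$$
The functions $\tilde g_n=g_n*(\epsilon^{-1}\mathbf 1_{(0,\epsilon)}e^{-i\eta_nt})$ satisfy the same relations. They are continuous, uniformly bounded, and supported in $[\epsilon,S-\epsilon]$. Consequently $g=2\Re\sum m_n\tilde g_n$ is continuous, is supported in $[\epsilon,S-\epsilon]$, and satisfies $\M g=m$. Take $\theta=g+RP$ with $R$ large.
\end{proof}

We now show how a complex control with values in a sector yields a nonnegative one. A condition on the argument of a function is imposed only where the function is nonzero.

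\begin{lemma}\label{L3}
Let $0<\delta<1$, let $k\ge2$ be an integer, and let $0<\gamma'<\tau:=\min\{1,(k-1)\delta\}$. Let $I$ be a bounded interval, and suppose that $f,K\in L^2(I;\mathbb C)$ satisfy
$$
|K|\ge|f|\quad\text{and}\quad|\arg K|\le\pi\gamma'/2\qquad\text{a.e.}
$$
Then there are $A\in\mathbb C$ and a nonnegative $\theta\in L^2(\mathbb R)$, vanishing outside $\bigcup_{j=0}^{k-1}(I+2\pi j)$, such that $\M_0\theta=\M_0f+A\M_0K$.
\end{lemma}

\begin{proof}
Write $\zeta=e^{\pm i\pi\delta}$, and use the same sign throughout. Choose $R>1$ with $\arcsin(1/R)\le\pi(\tau-\gamma')/2$. Put $A=Re^{\pm i\pi\tau/2}$ and $\Theta=f+AK$. Since $|f|\le|AK|/R$, we have $0\le\pm\arg\Theta\le\pi\tau$.

So $\Theta(t)$ lies in the sector spanned by $\zeta^j$ and $\zeta^{j+1}$ for some $0\le j\le k-2$. Take the first such $j$. The two coordinates of $\Theta(t)$ in this basis belong to $[0,|\Theta(t)|/\sin\pi\delta]$. This gives $\Theta=\sum_{j=0}^{k-1}\zeta^j\theta_j$ with nonnegative $\theta_j\in L^2(I)$. By \eqref{mc}, the function $\theta(t)=\sum_j\theta_j(t-2\pi j)$ satisfies $\M_0\theta=\sum_j\zeta^j\M_0\theta_j=\M_0\Theta$.
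\end{proof}

The function $K$ will come from a Hardy space $H^p(\mathbb D)$ of the unit disc. Put $d(t)=|1-e^{it}|$, and let
$$
\Pi V(z)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}}{e^{it}-z}V(t)\,dt
$$
be the Riesz projection. We use two classical facts.
\begin{itemize}
\item[(a)] If $1<q<\infty$ and $-1<a<q-1$, then $L^q(d^adt)\subset L^r(dt)$ for some $r>1$, and $\Pi$ is bounded on $L^q(d^adt)$; see \cite{HMW}.
\item[(b)] If a function of $H^r(\mathbb D)$, $r>0$, has boundary values in $L^p$, then it belongs to $H^p(\mathbb D)$; see \cite[Chapter II]{Ga}.
\end{itemize}
All complex powers below are principal branches.

\begin{lemma}\label{L4}
Let $2\le p<\infty$, $\frac1p<\gamma<1$ and $-\gamma-\frac1p<b\le0$, with $b\ne-\frac1p$. For each $u\in L^p(0,2\pi)$ there is $E\in H^p(\mathbb D)$ such that
$$
|E(e^{it})|\ge|u(t)|\quad\text{and}\quad\big|\arg\big[(1-e^{it})^{-b}E(e^{it})\big]\big|\le\pi\gamma/2\qquad\text{a.e.}
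$$
\end{lemma}

\begin{proof}
Replacing $u$ by $1+|u|$, we may assume $u\ge1$. Put $q=p\gamma>1$ and $U=(u\,d^{-b})^{1/\gamma}$. Then $U\in L^q(d^{bp}dt)\subset L^q(dt)$. The function
$$
F_0(z)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}U(t)\,dt=2\Pi U(z)-\Pi U(0)
$$
belongs to $H^q(\mathbb D)$. Its real part is positive and has boundary value $U$. We claim that, for some real $c$, the boundary values of $F=F_0-ic$ belong to $L^q(d^{bp}dt)$.

If $b>-\frac1p$, then $-1<bp\le0$, and (a) proves the claim with $c=0$.

If $b<-\frac1p$, then $-1<bp+q<q-1$, and $V=U/(e^{it}-1)$ belongs to $L^q(d^{bp+q}dt)$. In particular $V$ is integrable, so we can define
$$
ic=\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}+1}{e^{it}-1}U(t)\,dt\in i\mathbb R .
$$
Subtracting the two kernels gives $F_0(z)-ic=2(z-1)\Pi V(z)$. By (a), $\Pi V\in L^q(d^{bp+q}dt)$, and the claim follows.

Now set $E(z)=(1-z)^bF(z)^\gamma$. By H\"older's inequality, $E\in H^r(\mathbb D)$ for small $r>0$. On the circle $|E|^p=d^{bp}|F|^q$ is integrable, so $E\in H^p(\mathbb D)$ by (b). Finally, $\Re F=U>0$ on the circle. Hence $|E|\ge d^bU^\gamma=u$ and $|\arg F^\gamma|\le\pi\gamma/2$ there.
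\end{proof}

\section{Nonnegative controllability of degenerate wave equations}

By Proposition \ref{P1}, Theorem \ref{T2} is equivalent to the following statement.

\begin{theorem}\label{T3}
Let $S>2\pi$, $s\ge0$ and $k=k(T)$.

\noindent$(1)$ If $s+(k-1)\delta>\frac12$, then for every $m\in\ell^2_s$ the equation $\M\theta=m$ has a nonnegative solution in $L^2(0,S)$.

\noindent$(2)$ If $s+(k-1)\delta\le\frac12$, then for some $m\in\ell^2_s$ it has no such solution. If also $s<\frac12$, no real solution in $L^2(0,S)$ for this $m$ is essentially bounded from below.
\end{theorem}

\begin{proof}[Proof of $(1)$]
For $s>\frac12$ the assertion follows from Lemma \ref{L2}. So let $s\le\frac12$, which forces $k\ge2$ and $\delta>0$. By \eqref{kT}, $S\ge2\pi k$. It is enough to find
\begin{equation}\label{goal}
\theta\in L^2(0,S)\quad\text{with}\quad\theta\ge0\quad\text{and}\quad\M_0\theta-m\in\ell^1 .
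\end{equation}
Indeed, Lemma \ref{L1} then gives $m-\M\theta\in\ell^1$, and we add to $\theta$ the nonnegative function that Lemma \ref{L2} provides for this sequence.

Put
$$
u(t)=\frac1{2\pi}\sum_{n\ge1}m_ne^{-i\mu_nt}.
$$
Then $|u|$ is $2\pi$-periodic, and $\M_0(\mathbf 1_Ju)=m$ for every interval $J$ of length $2\pi$.

Suppose first that $\delta=1$. Then $\zeta=-1$, and all the sums $\mu_n+\mu_l$ are positive integers. Hence the real function $f=2\cdot\mathbf 1_{(0,2\pi)}\Re u$ also satisfies $\M_0f=m$, and $\theta(t)=f^+(t)+f^-(t-2\pi)$ solves \eqref{goal}.

From now on let $0<\delta<1$ and $\tau=\min\{1,(k-1)\delta\}$. If $\tau>\frac12$, take $p=2$. If $\tau\le\frac12$, take $p\in(2,\infty)$ with $\frac12-s<\frac1p<\tau$. In the latter case $m\in\ell^{p/(p-1)}$ by H\"older's inequality, and the Hausdorff--Young inequality applies. In both cases,
$$
u\in L^p(0,2\pi),\qquad 2\le p<\infty,\qquad 1/p<\tau .
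$$

\emph{Case 1: $S>2\pi k$.} The interval $I=(0,S-2\pi(k-1))$ contains a compact interval $J$ of length $2\pi$. Choose $\chi\in C_0^\infty(I)$ with $\chi\ge0$ and $\chi=1$ on $J$. Apply Lemma \ref{L4} with $b=0$ and any $\gamma\in(\frac1p,\tau)$, and put $K(t)=\chi(t)E(e^{it})$. Then $|K|\ge|\mathbf 1_Ju|$ and $|\arg K|\le\pi\gamma/2$. The Taylor coefficients $E_l$ of $E$ are bounded and $\chi$ is smooth, so
$$
(\M_0K)_n=\sum_{l\ge0}E_l\int\chi(t)e^{i(l+\mu_n)t}dt=O(n^{-2}).
$$
Lemma \ref{L3}, with $f=\mathbf 1_Ju$ and $\gamma'=\gamma$, now gives \eqref{goal}.

\emph{Case 2: $S=2\pi k$.} By \eqref{kT}, this occurs only if $\beta>\frac34$. There is no room for a cutoff, and we use the weight in Lemma \ref{L4} instead. Put $b_0=\beta-2<0$. We have
$$
-b_0<\tau+1/p .
$$
Indeed, if $\beta>1$, then $-b_0=\delta\le\tau$. If $\frac34<\beta<1$, then $\tau\ge\delta=\beta>\frac34$ and $p=2$, so that $-b_0<\frac54<\tau+\frac1p$.

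We can therefore choose $\gamma\in(\frac1p,\tau)$ with $-b_0<\gamma+\frac1p$. Next choose $b\in[b_0,0)$, $b\neq-\frac1p$, so close to $b_0$ that $\gamma'=\gamma+b-b_0<\tau$. Take $E$ from Lemma \ref{L4} and set
$$
K(t)=e^{-ib_0(t-\pi)/2}E(e^{it}),\qquad t\in I=(0,2\pi).
$$
Then $|K|\ge|u|$. Since $\arg(1-e^{it})=(t-\pi)/2$ on $I$,
$$
|\arg K(t)|\le(b-b_0)\frac{|t-\pi|}2+\frac{\pi\gamma}2\le\frac{\pi\gamma'}2 .
$$
The number $\nu-\frac12-b_0$ is an even integer larger than $-\frac12$. Hence $\mu_n-\frac{b_0}2$ is a positive integer for every $n\ge1$. As $E\in H^2(\mathbb D)$, it follows that $\M_0K=0$. Lemma \ref{L3}, with $f=\mathbf 1_Iu$, gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of $(2)$]
Put $\sigma=s+\frac12$. We have $k\ge1$, and the assumption reads
\begin{equation}\label{neg}
\sigma+(k-1)\delta\le1 .
\end{equation}
We construct series in $e^{i\mu_nt}$ whose real parts are nonnegative up to an error bounded in $L^2$. We then test the moment equations against them. Constants will not depend on $\epsilon\in(0,\frac14)$.

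\emph{Step 1: a singular profile.} Let
$$
\phi_\epsilon(z)=(1-z)^{\epsilon-\frac12}\big(1-(1-\epsilon)z\big)^{-s}=\sum_{n\ge1}a_n(\epsilon)z^{n-1}\in H^2(\mathbb D).
$$
By the binomial series, the numbers $a_n(\epsilon)$ are nonnegative. As $\epsilon\downarrow0$, they increase to the coefficients $a_n(0)$ of $(1-z)^{-\sigma}$. Since $\frac12\le\sigma\le1$, there is $c>0$ with
\begin{equation}\label{coef}
c\,n^{\sigma-1}\le a_n(0)\le1 .
\end{equation}
The inequality $|1-(1-\epsilon)e^{ih}|\ge\max\{\epsilon,\frac12|1-e^{ih}|\}$ gives, for $0<|h|\le\pi$,
\begin{equation}\label{size}
|\phi_\epsilon(e^{ih})|\le C|h|^{-\sigma},\qquad
\|\phi_\epsilon\|_{H^2(\mathbb D)}\le C\epsilon^{-s-\frac12}\le C/\epsilon .
\end{equation}
The function $\psi_\epsilon(h)=\arg\phi_\epsilon(e^{ih})$ is odd. For $0<h\le\pi$ it is the sum of $(\frac12-\epsilon)\frac{\pi-h}2$ and a number in $[0,\frac{\pi s}2]$. Therefore
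\begin{equation}\label{arg}
\max\Big\{0,\ \frac\pi4-2(\epsilon+h)\Big\}\le\psi_\epsilon(h)\le\frac{\pi\sigma}2,\qquad0<h\le\pi .
\end{equation}

\emph{Step 2: placing the singularity.} For real numbers $t_0$ and $\vartheta$, define
$$
G_\epsilon(t)=e^{i\vartheta}\sum_{n\ge1}a_n(\epsilon)e^{i\mu_n(t-t_0)}
=e^{i\vartheta}e^{i\mu_1(t-t_0)}\phi_\epsilon\big(e^{i(t-t_0)}\big).
$$
We shall choose $t_0$ and $\vartheta$, independently of $\epsilon$, so that
\begin{equation}\label{minus}
\|(\Re G_\epsilon)^-\|_{L^2(0,S)}\le C .
\end{equation}
Let $\beta'=\beta$ if $\beta\le1$, and $\beta'=\beta-2$ otherwise. Then $|\beta'|=\delta$ and $\zeta=e^{i\pi\beta'}$. Write almost every $t\in(0,S)$ as $t=t_0+2\pi j+h$, with $j\in\mathbb Z$ and $0<|h|<\pi$. By \eqref{mc},
$$
\Re G_\epsilon(t)=|\phi_\epsilon(e^{ih})|\cos(\Omega+\mu_1h),\qquad
\Omega=\vartheta+\pi\beta'j+\psi_\epsilon(h).
$$
It suffices to arrange that
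\begin{equation}\label{angle}
|\Omega|\le\frac\pi2+C(\epsilon+|h|)\qquad\text{for a.e. }t\in(0,S).
\end{equation}
Indeed, \eqref{angle} gives $(\Re G_\epsilon)^-\le C(\epsilon+|h|)|\phi_\epsilon(e^{ih})|$. Then \eqref{minus} follows from \eqref{size} and $\sigma\le1$. By \eqref{kT}, there are two cases.

\emph{Case 1: $S<2\pi(k+1)$.} Choose $t_0\in(0,2\pi)$ with $t_0+2\pi k>S$, and put $\vartheta=-\pi\beta'(k-1)/2$. For $0\le j\le k-1$, \eqref{arg} and \eqref{neg} give
$$
|\Omega|\le\frac\pi2\big((k-1)\delta+\sigma\big)\le\frac\pi2 .
$$
For the finitely many other values of $j$ that occur, the point $t_0+2\pi j$ lies outside $[0,S]$. Then $|h|$ is bounded away from zero while $\Omega$ is bounded, and \eqref{angle} holds for large $C$.

\emph{Case 2: $S=2\pi(k+1)$ and $\beta\le\frac34$.} Here $\beta'=\beta=\delta$. Moreover $(k+1)\beta\le\frac32$. For $k=1$ this is the assumption on $\beta$. For $k\ge2$ it follows from $k+1\le3(k-1)$ and \eqref{neg}.

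Take $t_0=0$ and $\vartheta=-\pi\beta(k+1)/2$. If $h>0$, then $0\le j\le k$, and \eqref{arg} and \eqref{neg} yield
$$
\Omega\le\frac\pi2\big((k-1)\beta+\sigma\big)\le\frac\pi2,\qquad
\Omega\ge-\frac{\pi(k+1)\beta}2+\frac\pi4-2(\epsilon+h)\ge-\frac\pi2-2(\epsilon+h).
$$
If $h<0$, then $1\le j\le k+1$. The substitution $(j,h)\mapsto(k+1-j,-h)$ changes the sign of $\Omega$ and returns us to the previous situation. So \eqref{angle} holds in this case too.

\emph{Step 3: the uncontrollable datum.} Set
$$
m_n=-\frac{e^{-i\vartheta}e^{i\mu_nt_0}}{n^\sigma\log(n+1)} .
$$
Then $\sum n^{2s}|m_n|^2=\sum\frac1{n\log^2(n+1)}<\infty$. Let $\theta\in L^2(0,S)$ be real, with $\M\theta=m$. By Lemma \ref{L1}, $\M_0\theta=m+r$ for some $r\in\ell^1$. The series defining $G_\epsilon$ converges in $L^2(0,S)$, and $0\le a_n(\epsilon)\le1$. Hence
$$
\int_0^S\theta\,\Re G_\epsilon\,dt
=\Re\sum_{n\ge1}a_n(\epsilon)e^{i\vartheta}e^{-i\mu_nt_0}(m_n+r_n)
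\le\|r\|_{\ell^1}-\sum_{n\ge1}\frac{a_n(\epsilon)}{n^\sigma\log(n+1)} .
$$
By \eqref{coef} and monotone convergence, the right side tends to $-\infty$ as $\epsilon\downarrow0$.

On the other hand, if $\theta\ge-B$ a.e. for a constant $B\ge0$, then \eqref{minus} gives
$$
\int_0^S\theta\,\Re G_\epsilon\,dt\ge-C\|\theta+B\|_{L^2(0,S)}-B\|G_\epsilon\|_{L^1(0,S)} .
$$
For $B=0$ this is a contradiction. If $s<\frac12$, then $\sigma<1$, and $\|G_\epsilon\|_{L^1(0,S)}$ is bounded by \eqref{size}. In that case we obtain a contradiction for every $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $T>T_\alpha$, apply Theorem \ref{T2} with $s=0$. The inequality $(k(T)-1)\delta>\frac12$ holds exactly when $\delta>0$ and $k(T)\ge N_\alpha$. By \eqref{kT}, this is the stated condition on $T$. Theorem \ref{T2} also gives (3) for these times.

For $T\le T_\alpha$, a null control extended by zero is a null control in time $\frac32T_\alpha$. Since $k(\frac32T_\alpha)=1$, the negative assertions follow from the previous case.

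Finally, for $0<\alpha\le1$ we have $\nu-\frac12=-\frac\alpha{4-2\alpha}$. Thus $\beta\ge\frac32$ and $\frac1{2\delta}=\frac2\alpha-1$, so that $N_\alpha=1+\lfloor2/\alpha\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The trace $v_x(L,\cdot)$ belongs to $L^2(0,T)$ by \cite[Proposition 2.1]{ZG}. By transposition, $\theta$ is a null control for $(w_0,w_1)\in\HH^0$ if and only if
\begin{equation}\label{dual}
\langle w_1,v_0\rangle-\int_0^Lw_0v_1\,dx=L^\alpha\int_0^T\theta(t)v_x(L,t)\,dt,\qquad\forall\,(v_0,v_1)\in\HH^1 .
\end{equation}
Suppose that $\HH^0$ is nonnegatively controllable. Apply \eqref{dual} to $(w_0,w_1)$ and to $-(w_0,w_1)$, each with a nonnegative null control. It follows that the set of $(v_0,v_1)$ with $\|v_x(L,\cdot)^+\|_{L^2(0,T)}\le1$ is weakly bounded in $\HH^1$. It is therefore bounded, and homogeneity gives \eqref{obs}.

Conversely, assume \eqref{obs}. The left side of \eqref{dual} is then a well-defined linear functional of the trace $f=v_x(L,\cdot)$. It is dominated by the sublinear functional $C\|(w_0,w_1)\|_{\HH^0}\|f^+\|_{L^2}$. By the Hahn--Banach theorem it extends to $L^2(0,T)$ under the same bound. The extension has the form $f\mapsto L^\alpha\int_0^T\theta f\,dt$, with $\|\theta\|_{L^2}\le C\|(w_0,w_1)\|_{\HH^0}$. It is nonpositive on nonpositive functions, so $\theta\ge0$. Thus \eqref{obs} is equivalent to the nonnegative controllability of $\HH^0$, and Theorem \ref{T1} completes the proof.
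\end{proof}

\begin{remark}
Let $0<\alpha<1$, and move the control to the degenerate end as in \cite{Gu}. In the proof of Proposition \ref{P1}, the factor $-L^\alpha\Phi_n'(L)$ becomes $(x^\alpha\Phi_n')(0)$, whose modulus is comparable to $n^{\nu+1/2}$. The frequencies are unchanged. Hence Theorems \ref{T1} and \ref{T2} hold for that system too, with $\HH^{s+\frac12-\nu}$ in place of $\HH^s$. For $s=0$ this is the controllable space found in \cite{Gu}.
\end{remark}

\begin{remark}
For $T<T_\alpha$ no space $\HH^s$ is controllable, even without the sign constraint. Otherwise a real solution of $\M\theta=(1,0,0,\dots)$ would exist. Its Fourier transform, after centering the interval, would be a nonzero entire function bounded by $Ce^{S|\operatorname{Im}z|/2}$ and vanishing at $\pm\eta_n$ for all $n\ge2$. Since $S<2\pi$, this contradicts Jensen's formula. For $T=T_\alpha$ and $s\le\frac12$, nonnegative controllability fails by Theorem \ref{T2} and extension by zero. The only case not decided here is $T=T_\alpha$ with $s>\frac12$.
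\end{remark}

\begin{thebibliography}{99}

\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.

\bibitem{AMS} B. Allal, A. Moumni and J. Salhi, Boundary controllability for a degenerate and singular wave equation, arXiv:2108.04159.

\bibitem{BFM} I. Boutaayamou, G. Fragnelli and D. Mugnai, Boundary controllability for a degenerate wave equation in non divergence form with drift, arXiv:2109.12531.

\bibitem{Br} R. F. Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972), 339--353.

\bibitem{CMU} P. Cannarsa, P. Martinez and C. Urbani, Bilinear control of a degenerate hyperbolic equation, arXiv:2112.00636.

\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{Gu} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014), 2037--2054.

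\bibitem{HK} A. Haraux and V. Komornik, Oscillations of anharmonic Fourier series and the wave equation, \emph{Rev. Mat. Iberoamericana} 1 (1985), no. 4, 57--77.

\bibitem{HMW} R. Hunt, B. Muckenhoupt and R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, \emph{Trans. Amer. Math. Soc.} 176 (1973), 227--251.

\bibitem{Ki} S. V. Kislyakov, Interpolation of $H^p$-spaces: some recent developments, \emph{Israel Math. Conf. Proc.} 13 (1999), 102--140.

\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.

\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, \emph{Math. Models Methods Appl. Sci.} 27 (2017), 1587--1644.

\bibitem{PR} N. Petit and P. Rouchon, Flatness of heavy chain systems, \emph{SIAM J. Control Optim.} 40 (2001), 475--495.

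\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of multi-d wave equations, arXiv:1804.02151.

\bibitem{SY} S. H. Saperstone and J. A. Yorke, Controllability of linear oscillatory systems using positive controls, \emph{SIAM J. Control} 9 (1971), 253--262.

\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{ZG} M. Zhang and H. Gao, Null controllability of some degenerate wave equations, arXiv:1509.00545.

\end{thebibliography}

\end{document}
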